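# Leave-out estimation with symmetric errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what can be learned about the coefficients of a linear model when the error variances are unrestricted but the errors are symmetric or normal. In every design, these two assumptions admit unbiased estimators of the same functions, which we characterize. Their value is exponential in the number of observations per unit. Groups of size $m$ reveal $m$ moments of the distribution of fixed effects under unrestricted errors, but exactly $2^m-1$ moments under symmetry. The same count governs consistent estimation, both in the analysis of variance and in two-way fixed effects models on expanding mobility networks. In the former, the distribution itself can be recovered to Wasserstein accuracy of order $2^{-m}$ and no better. We also give an exactly unbiased and consistent estimator of the variance of the leave-out estimator of Kline, Saggio, and Sølvsten. It requires unskewed errors and a leave-two-out connected network, where existing unbiased estimators leave three observations out. Leave-two-out connectedness is necessary for unbiasedness even under normality.

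---

Economists often summarize a large collection of fixed effects by its variance. The classical theory of such summaries assumes normal errors with a common variance. Kline, Saggio, and Sølvsten (2020, henceforth KSS) dispense with both parts of this assumption. They show that all quadratic forms in the coefficients of a linear model can be estimated without bias precisely when any one observation can be left out.

Normality and homoscedasticity are different restrictions, and the variance of the effects is a poor guide to what each is worth. This paper asks what is gained by restricting the *shape* of the errors while leaving every variance free. The question arises naturally in the application of KSS, which uses the wage changes of workers who switch firms. If a worker's two wage errors are exchangeable, their difference is symmetric, however skewed or heteroscedastic the errors are in levels.

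Our first result is that, under symmetry, each additional observation doubles the number of powers of a fixed effect that can be estimated without bias. The estimator is a finite difference across sign flips of the data. We show that no other estimator reaches a higher power, and that in no design does normality add anything to symmetry.

Our second result is that the same limit binds estimators that are only required to be consistent. For many groups of size $m\ge2$ with bounded effects, the picture is as follows. The middle two rows are new.

| Errors within a group | Moments that can be learned | Limiting Wasserstein error |
|---|---|---|
| Independent, mean zero | $m$ | order $1/m$ |
| Symmetric, unrestricted variances | $2^m-1$ | order $2^{-m}$ |
| Normal, unrestricted variances | $2^m-1$ | order $2^{-m}$ |
| Normal, common variance | all | $0$ |

The count $2^m-1$ extends to firm effects on mobility networks without bottlenecks, with $m$ the edge connectivity. On such networks, leave-one-out connectedness delivers the skewness of firm effects, and leave-two-out connectedness delivers their first seven moments.

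Our third result concerns standard errors. The variance estimator of KSS is biased upward on leave-two-out connected samples, and later unbiased estimators leave three observations out (Anatolyev and Sølvsten, 2023; Kolesár et al., 2026). Such requirements are costly: moving from one to two left-out observations already cuts the pooled sample of KSS from 42,489 firms to 24,424. We show that when the errors have zero skewness, moving an outcome *halfway* to its leave-out prediction removes the bias without further pruning.

All proofs not given in the text are in the Appendix.

## 1. Unbiased Estimation of Polynomial Components

Consider the model
$$y_i=x_i'\beta+\varepsilon_i\qquad(i=1,\dots,n),$$
where $X=(x_1,\dots,x_n)'\in\mathbb R^{n\times k}$ is non-random with rank $k$. The errors are independent with mean zero and variances $\sigma_i^2$. We compare two classes of error distributions:

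- $\mathcal E_{\rm sym}$: each $\varepsilon_i$ has an arbitrary symmetric distribution with finite moments.
- $\mathcal E_{\rm nor}$: $\varepsilon_i\sim\mathcal N(0,\sigma_i^2)$, with arbitrary $\sigma_i^2\in(1,2)$.

The narrow range of variances in $\mathcal E_{\rm nor}$ only strengthens our negative results. A function $f$ is *estimable* under a class if some statistic is integrable with mean $f(\beta)$ for every $\beta\in\mathbb R^k$ and every error distribution in the class.

### 1.1 Estimator

Let $Y_1,\dots,Y_m$ be independent and symmetric about a common value $\mu$. Write each $j\in\{0,\dots,2^m-1\}$ in binary as $j=\sum_{s=1}^m j_s2^{s-1}$. For $d<2^m$, define
$$Z_j=\sum_{s=1}^m\Big(j_s-\frac12\Big)2^{s-1}Y_s,\qquad H_d(Y)=\frac1{d!}\sum_{j=0}^d(-1)^{d-j}\binom dj Z_j^d .$$

**Lemma 1.** *If $d<2^m$ and the $Y_s$ have $d$ finite moments, then $\mathbb E[H_d(Y)]=\mu^d$.*

To see this, write $Z_j=(j-c)\mu+\eta_j$ with $c=(2^m-1)/2$. Changing $j$ only flips the signs of independent symmetric errors, so the distribution of $\eta_j$ does not depend on $j$. Hence $\mathbb E[Z_j^d]$ is a polynomial in $j$ of degree at most $d$, with coefficient $\mu^d$ on $j^d$. Its $d$-th difference is $d!\,\mu^d$.

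When $m=2$, the statistic $H_2=Y_1Y_2$ is the usual leave-out product. Averaging $H_3$ over the two orderings of the data gives $\bar Y^3-\frac34\bar Y(Y_1-Y_2)^2$.

### 1.2 Finite Sample Properties

Call a polynomial $q(z,s)$ in $z\in\mathbb R^k$ and $s\in\mathbb R^n$ a *design identity* if
$$q(X't,\;t\odot t)=0\quad\text{for all }t\in\mathbb R^n,$$
where $\odot$ is the elementwise product. For $v\ne0$, let $m(v)$ be the number of observations with $x_i'v\ne0$.

**Theorem 1.** *The following are equivalent.*

1. *$f$ is estimable under $\mathcal E_{\rm nor}$.*
2. *$f$ is estimable under $\mathcal E_{\rm sym}$.*
3. *$f$ is a polynomial, and $q(\nabla,0)f=0$ for every design identity $q$.*

*For such $f$, the polynomial $\tau\mapsto f(\beta+\tau v)$ has degree at most $2^{m(v)}-1$ for all $\beta$ and all $v\neq0$.*

The degree bound shows that Lemma 1 cannot be improved by any measurable statistic, even when the errors are known to be normal.

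### 1.3 Relation to Existing Approaches

Without shape restrictions, products of distinct observations estimate $\mu,\dots,\mu^m$, and binary outcomes show that no more is possible. The resulting Wasserstein limit of order $1/m$ is due to Tian, Kong, and Valiant (2017); see also Vinayak et al. (2019) and, for non-binary outcomes, Liu (2027). At the other extreme, two normal observations with equal variances make the real part of $(\bar Y+\sqrt{-1}\,(Y_1-Y_2)/2)^d$ unbiased for $\mu^d$ for every $d$. Bonhomme, Jochmans, and Weidner (2026) discuss unbiased moments in network models with homoscedastic normal errors.

Deconvolution methods recover entire distributions by treating errors as independent of effects (Kotlarski, 1967; Horowitz and Markatou, 1996; Arellano and Bonhomme, 2012). Here a unit's $m$ variances may be related arbitrarily to its effect and to one another. Botosaru and Powell (2026) obtain higher moments of random coefficients by assuming that these moments do not vary with the regressors, which we do not assume.

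Our negative results use established tools. Differential operators have long been applied to exponential families with polynomial constraints (Wijsman, 1958; Linnik, 1968). Teicher (1960) showed that univariate normal mixtures over location and scale are not identified. Le et al. (2026) produce unidentified mixtures from the adjoint of an operator that annihilates the density, a device we use in Lemma A.2. What is new is the operator of order $2^m$, the estimator showing that this order is exact, and the resulting sharp bounds.

## 2. Examples

**Example 1** (Analysis of variance). There are $J$ groups, and $y_{jt}=\psi_j+\varepsilon_{jt}$ for $t=1,\dots,T_j$.

**Example 2** (Two-way fixed effects). Take first differences in the two-period model of Abowd, Kramarz, and Margolis (1999). A worker $i$ who moves from firm $j$ to firm $j'$ has wage change $y_i=\psi_{j'}-\psi_j+\varepsilon_i$. The $J$ firms are the vertices of a connected multigraph whose edges are the movers. One firm effect is normalized to zero to obtain $\beta$. Let $\lambda(j,j')$ be the largest number of edge-disjoint paths between $j$ and $j'$.

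**Corollary 1.** *Under either $\mathcal E_{\rm sym}$ or $\mathcal E_{\rm nor}$:*

1. *In Example 1, $f$ is estimable if and only if it is a polynomial of degree less than $2^{T_j}$ in each $\psi_j$.*
2. *In Example 2, for $j\ne j'$, $(\psi_j-\psi_{j'})^d$ is estimable if and only if $d<2^{\lambda(j,j')}$.*

*Remark 1.* If every cut of the network contains at least $m$ movers, there are $\lfloor m/2\rfloor$ edge-disjoint spanning trees (Nash-Williams, 1961). These give independent symmetric estimates of any linear form in $\beta$. Powers of linear forms span the polynomials, so every polynomial of degree less than $2^{\lfloor m/2\rfloor}$ is estimable.

*Remark 2.* The degree bound in Theorem 1 is not sufficient in all designs. Suppose three movers form a triangle, with means $\beta_1$, $\beta_2$, and $-\beta_1-\beta_2$. Then $m(v)\ge2$ for all $v\ne0$. However,
$$z_1z_2(z_1-z_2)-z_2(s_1-s_3)+z_1(s_2-s_3)$$
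is a design identity, so $\beta_1^2\beta_2$ is not estimable.

## 3. Consistent Estimation of Higher Moments

We now drop unbiasedness and let $J\to\infty$ in the two examples. Let $G_J$ be the empirical distribution of the centered effects, with moments
$$\theta_d=\frac1J\sum_{j=1}^J(\psi_j-\bar\psi)^d,\qquad\bar\psi=\frac1J\sum_{j=1}^J\psi_j .$$
A *unit* is a group or a firm. For a set $R$ of firms, $\partial R$ denotes the movers with exactly one endpoint in $R$.

**Assumption 1.** There are constants $m\ge1$, $\Delta\ge2$, and $p,h>0$ such that:

(i) every unit is involved in between $m$ and $\Delta$ observations, and at least $pJ$ units are involved in exactly $m$;

(ii) in Example 2, $|\partial R|\ge\max\{m,h|R|\}$ whenever $1\le|R|\le J/2$.

Part (ii) says that the network survives the removal of any $m-1$ movers and has no bottlenecks. For $m\ge3$, random $m$-regular networks satisfy the assumption with probability tending to one.

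Let $\mathcal P$ consist of the models in which $\max_j|\psi_j|\le1$ (for some normalization, in Example 2) and the errors are symmetric with $\mathbb E[\varepsilon_i^{2^{m+1}}]\le K_0$. The constant $K_0$ is large enough to admit $\mathcal E_{\rm nor}$. Let $\mathcal P_{\rm nor}\subset\mathcal P$ be the models with errors in $\mathcal E_{\rm nor}$. Write $W_1$ for the Wasserstein distance. Set $p'=p$ in Example 1 and $p'=p/(m+1)$ in Example 2.

**Theorem 2.** *Suppose Assumption 1 holds.*

1. *If $d<2^m$, there is an estimator with $\sup_{\mathcal P}\mathbb E|\hat\theta_d-\theta_d|=O(J^{-c})$. Here $c=1/2$ in Example 1 and $c=c(m,h,\Delta)>0$ in Example 2.*
2. *If $d\ge2^m$, there is a $\delta>0$ such that every sequence of estimators satisfies*
$$\liminf_{J\to\infty}\ \sup_{\mathcal P_{\rm nor}}\mathbb P\big(|\hat\theta_d-\theta_d|>\delta\big)\ge\tfrac12 .$$
3. *Let $\mathcal R_J=\inf_{\hat G}\sup\mathbb E[W_1(\hat G,G_J)]$, with the supremum over either $\mathcal P$ or $\mathcal P_{\rm nor}$. For an absolute constant $c_0>0$,*
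$$c_0\,p'\,2^{-m}\le\liminf_{J\to\infty}\mathcal R_J\le\limsup_{J\to\infty}\mathcal R_J\le2\pi\,2^{-m}.$$

The estimator averages $H_d$ across units. The difficulty in Example 2 is that $\bar\psi$ involves every firm, so $m$ independent unbiased linear estimates of $\psi_j-\bar\psi$ need not exist. We instead join firm $j$ to $m$ disjoint sets of firms by short edge-disjoint paths. The sets are exponentially larger than the paths, so least squares estimates their mean effects with negligible error.

*Remark 3.* Theorem 2 describes what an arbitrarily large sample can reveal. The constants in part 1 grow quickly with $d$, and we expect its practical use to be confined to low moments such as skewness and kurtosis.

## 4. Inference on Quadratic Forms

Let $\theta=\beta'A\beta$ for a symmetric matrix $A$, and let $S_{xx}=X'X$. Define $M=I-XS_{xx}^{-1}X'$, $B=XS_{xx}^{-1}AS_{xx}^{-1}X'$, and $D=\operatorname{diag}(B_{ii}/M_{ii})$. The leave-out estimator of KSS is
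$$\hat\theta=y'Cy,\qquad C=B-\tfrac12(DM+MD).$$
The matrix $C$ has zero diagonal, and
$$V:=\mathbb V[\hat\theta]=4\sum_i(CX\beta)_i^2\sigma_i^2+2\sum_{i\ne\ell}C_{i\ell}^2\sigma_i^2\sigma_\ell^2 .$$

### 4.1 Variance Estimation

Following KSS, we use two predictions of each outcome built from disjoint sets of other observations.

**Assumption 2.** There are non-random matrices $P_s=(P_{i\ell,s})$, $s=1,2$, with zero diagonals, such that $P_sX=X$ and $P_1\odot P_2=0$.

Let $u=(I-P_1)y$ and $v=(I-P_2)y$. Let $e_i=(My)_i/M_{ii}$ be the leave-one-out residual. KSS observe that $y_ie_i$ is unbiased for $\sigma_i^2$ and that $u_\ell v_\ell$ is unbiased for $\sigma_\ell^2$. Because these estimators share observations, their product is in general biased. We propose to recompute $u_\ell v_\ell$ after moving $y_i$ halfway to its leave-out prediction, that is, to $y_i-e_i/2$:
$$\widehat{\sigma_i^2\sigma_\ell^2}=y_ie_i\Big(u_\ell+\tfrac12P_{\ell i,1}e_i\Big)\Big(v_\ell+\tfrac12P_{\ell i,2}e_i\Big).\tag{1}$$

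**Lemma 2.** *Suppose Assumption 2 holds and the errors have finite fourth and zero third moments. Then (1) is unbiased for $\sigma_i^2\sigma_\ell^2$ for every pair $i\ne\ell$.*

We substitute (1) into the variance formula of KSS:
$$\hat V=4\sum_i(Cy)_i^2u_iv_i-2\sum_{i\ne\ell}\tilde C_{i\ell}\,\widehat{\sigma_i^2\sigma_\ell^2},$$
$$\tilde C_{i\ell}=C_{i\ell}^2+2\sum_gC_{gi}C_{g\ell}\big(P_{gi,1}P_{g\ell,2}+P_{gi,2}P_{g\ell,1}\big).$$
Below, $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_\infty$ is the largest absolute entry.

**Theorem 3.** *Suppose the conditions of Lemma 2 hold.*

1. *$\mathbb E[\hat V]=V$.*
2. *If $\|P_1\|$, $\|P_2\|$, $|x_i'\beta|$, $\sigma_i^{-2}$, and $\mathbb E[\varepsilon_i^8]$ are all at most $K_0$, then for a constant $K$ depending only on $K_0$,*
$$\mathbb E\big[(\hat V-V)^2\big]\le K\big(\|C\|^2+\|CX\beta\|_\infty^2\big)V .$$
3. *If in addition $\|BX\beta\|_\infty^2+\|MDX\beta\|_\infty^2=o(V)$ and $\|B\|^2/\operatorname{trace}(B^2)\to0$, then $\hat V/V\xrightarrow{p}1$ and $(\hat\theta-\theta)/\hat V^{1/2}\xrightarrow{d}\mathcal N(0,1)$.*

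The conditions in part 3 are those of the central limit theorem of KSS (their Theorem 2). Their Lemma 5 obtains exact asymptotic coverage when only a bounded number of pairs lack an unbiased estimator of $\sigma_i^2\sigma_\ell^2$. With groups of three, their construction fails for every pair within a group. Theorem 3 has no such exceptional pairs.

### 4.2 Design Requirements

The next result shows that neither the second prediction nor the restriction on skewness can be dropped.

**Theorem 4.**

1. *In Example 2, let the network be leave-one-out connected and let $\theta$ be the variance of firm effects under any positive weights. Under either $\mathcal E_{\rm sym}$ or $\mathcal E_{\rm nor}$, $V$ has an unbiased estimator if and only if the network remains connected after removing any two movers.*
2. *In Example 1, let $\theta=J^{-1}\sum_j\psi_j^2$ and $|\psi_j|\le1$. If all groups have size two, no estimator satisfies $\hat V/V\xrightarrow{p}1$ uniformly under $\mathcal E_{\rm nor}$. If all groups have size three, none does so uniformly over mean zero errors with $|\varepsilon_i|\le1$ and $\sigma_i^2\ge3/16$.*

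## 5. Conclusion

Under unrestricted heteroscedasticity, symmetry raises the number of moments that can be learned from $m$ to $2^m-1$, and normality raises it no further. It also makes the leave-two-out connected sample exactly the right one for unbiased variance estimation.

Two questions remain open. We do not have a combinatorial description of all design identities of a network, and we have not determined the best rate in the first part of Theorem 2 for networks.

## Appendix: Proofs

Throughout, $K$ is a finite constant that depends only on the constants in the relevant assumptions and may change from line to line.

### A.1 Unbiased Estimation of Polynomial Components

**Proof of Theorem 1.** Statement 2 implies statement 1 because $\mathcal E_{\rm nor}\subset\mathcal E_{\rm sym}$.

***From 1 to 3.*** Let $\hat f$ be unbiased, and let $F(\mu,s)$ be its mean under $\mathcal N(\mu,\operatorname{diag}(s))$. On any compact subset of $\mathbb R^n\times(1,2)^n$, the normal density and each of its derivatives in $(\mu,s)$ is bounded by a multiple of the $\mathcal N(0,\bar sI)$ density, for some $\bar s\in(1,2)$. The statistic $\hat f$ is integrable under that distribution. Hence $F$ is smooth and inherits the heat equations $2\partial_{s_i}F=\partial_{\mu_i}^2F$.

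Since $F(X\beta,s)=f(\beta)$ does not depend on $s$, any design identity gives
$$q(\nabla,0)f(\beta)=q(\nabla_\beta,2\nabla_s)\big[F(X\beta,s)\big]=\big[q(X'\nabla_\mu,\nabla_\mu\odot\nabla_\mu)F\big](X\beta,s)=0 .$$

For $v\ne0$, let $I=\{i:x_i'v\ne0\}$ and
$$q_v(z,s)=\prod_{\epsilon\in\{-1,1\}^I}\Big(v'z-\sum_{i\in I}\epsilon_i\,(x_i'v)\sqrt{s_i}\Big).\tag{2}$$
This expression is even in each $\sqrt{s_i}$, so it is a polynomial in $(z,s)$. At $(X't,t\odot t)$ one factor vanishes, so it is a design identity. Therefore $(v'\nabla)^{2^{m(v)}}f=0$, which is the degree bound. Taking $v$ to be each coordinate vector shows that $f$ is a polynomial.

***From 3 to 2.*** On polynomials in $t$ of the form $q(X't,t\odot t)$, with $q$ now arbitrary, define
$$L\big(q(X't,t\odot t)\big)=[q(\nabla,0)f](0).$$
Statement 3 makes this linear functional well defined. Extend it linearly to all polynomials in $t$, and set
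$$\hat f(y)=\sum_{r=0}^{\deg f}\frac1{r!}L\big((t'y)^r\big).$$
Under symmetry, $\mathbb E[(t'\varepsilon)^a]$ is a polynomial in $t\odot t$ without constant term for every $a\ge1$. Expanding $(t'y)^r=(\beta'X't+t'\varepsilon)^r$ therefore gives
$$\mathbb E\big[L((t'y)^r)\big]=L\big((\beta'X't)^r\big)=[(\beta'\nabla)^rf](0).$$
Taylor's formula yields $\mathbb E[\hat f]=f(\beta)$. ∎

### A.2 Examples

**Proof of Corollary 1.** In Example 1, products of the statistics $H_d$ across groups estimate all the stated monomials. The degree bound along coordinate vectors gives the converse.

In Example 2, summing signed wage changes along $\lambda=\lambda(j,j')$ edge-disjoint paths gives $\lambda$ independent variables symmetric about $\psi_j-\psi_{j'}$, so Lemma 1 applies. Conversely, by Menger's theorem some cut with $\lambda$ edges separates $j$ from $j'$. Let $v$ be the indicator of the side that excludes the normalized firm. Then $m(v)=\lambda$, and $(\psi_j-\psi_{j'})^d$ has degree $d$ along $v$. ∎

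### A.3 Consistent Estimation of Higher Moments

Balls are taken in the graph distance. A ball of radius $r$ contains at most $\Delta^{r+1}$ firms.

**Lemma A.1.** *In Example 2 under Assumption 1, there are $\gamma>1$ and $\kappa$, depending only on $(m,h,\Delta)$, with the following property. For every firm $j$ and integer $r\ge1$ with $\Delta^{\kappa r+1}\le J/2$, there exist:*

- *disjoint balls $O_1,\dots,O_m$ of radius $r$, each containing at least $\gamma^r$ firms;*
- *edge-disjoint paths $\Gamma_1,\dots,\Gamma_m$ of length at most $\kappa r$, with $\Gamma_s$ leading from $j$ to $O_s$,*

*such that no edge of any path has both endpoints in one of the balls.*

**Proof.** We use augmenting paths. A *flow of value $s$* is an orientation of some of the edges, with net outflow $s$ at $j$, net inflow one at each of $s$ other vertices, and zero net flow elsewhere. A step along an edge is *allowed* unless the flow already orients that edge in the same direction.

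***Growth.*** Fix a flow of value $s<m$ and a set $R\ni j$ with $|R|\le J/2$. The net flow out of $R$ is at most $s$, so at most $(|\partial R|+s)/2$ edges are oriented outward. Because $|\partial R|\ge m$, the number of allowed steps out of $R$ is at least
$$\frac{|\partial R|-m+1}2\ge\frac{|\partial R|}{2m}\ge\frac{h|R|}{2m}.$$
Put $\gamma=1+h/(2m\Delta)$. By induction, at least $\gamma^\ell$ firms can be reached from $j$ in at most $\ell$ allowed steps, provided $\Delta^{\ell+1}\le J/2$. With the empty flow and an arbitrary center, this also gives the bound on the size of balls.

***Construction.*** Choose an integer $a\ge2$ with $\gamma^a>2ma^m\Delta^4$. Set $\kappa=ma^m$ and $\ell_s=a^{m+1-s}r$ for $s=1,\dots,m+1$. Start from the empty flow.

At stage $s\le m$, let $F$ consist of $j$ and the vertices on the augmenting paths of earlier stages. Each such path has length at most $\ell_1$, so $|F|\le ma^mr$. The number of firms within distance $3\ell_{s+1}$ of $F$ is therefore at most
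$$ma^mr\,\Delta^{3\ell_{s+1}+1}\le(2ma^m\Delta^4)^{\ell_{s+1}}<\gamma^{\ell_s}.$$
Hence some firm at distance more than $3\ell_{s+1}$ from $F$ is the endpoint of an allowed path from $j$ of length at most $\ell_s$. Let $O_s$ be the ball of radius $r$ around this firm, and stop the path at its first vertex in $O_s$. Augment the flow along the stopped path, orienting unused edges and cancelling oppositely oriented ones.

The ball $O_s$ misses all earlier paths. Its distance from $j$ exceeds $3\ell_{s+1}-r\ge\ell_{s+1}+r$, so it also misses all later paths and balls. Thus no edge of the final flow lies inside a ball. The final flow has value $m$ and at most $m\ell_1=\kappa r$ edges. Decomposing it into paths and cycles gives $\Gamma_1,\dots,\Gamma_m$. ∎

For the rest of this section, put $N=2^m$ and
$$\nu_0=2^{-N}\sum_{j=0}^N(-1)^j\binom Nj\delta_{j/N}.$$
This signed measure takes an $N$-th difference. It annihilates polynomials of degree less than $N$, and $\int x^d\,d\nu_0>0$ for $d\ge N$.

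**Lemma A.2.** *There are distributions $\Pi_0,\Pi_1$ of $(\mu,s)$ on $[0,1]\times(1,2)^m$ that generate the same mixture of $\mathcal N(\mu\mathbf 1_m,\operatorname{diag}(s))$, and whose $\mu$-marginals differ by $\eta\nu_0$. The number $\eta$ is bounded below by a positive absolute constant.*

**Proof.** For a single group of size $m$, the identity (2) is
$$q(z,s)=\prod_{\epsilon:\,\epsilon_1=1}\Big(z^2-\big(\textstyle\sum_i\epsilon_i\sqrt{s_i}\big)^2\Big)=\sum_{r=0}^{N/2}z^{N-2r}q_r(s).$$
Here $q_0=1$, and $q_r$ is homogeneous of degree $r$ with absolute coefficients summing to at most $\binom{N/2}rm^{2r}$. By the heat equations, $q(\partial_\mu,2\nabla_s)$ annihilates the normal density.

Let $a$ be the law of a sum of $N$ independent uniforms on $[0,1/N]$. Let $b$ be the law of $1.1+\sum_{j=1}^NU_j$, where the $U_j$ are independent and uniform on $[0,j^{-3/2}/3]$. Since $\sum_jj^{-3/2}<2.7$, the support of $b$ lies in $(1,2)$.

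The distributional derivative of the uniform law on $[0,\ell]$ is $(\delta_0-\delta_\ell)/\ell$. Differentiating one convolution factor at a time shows that, for $r\le N$,
$$\|a^{(r)}\|_{\rm TV}\le(2N)^r,\qquad\|b^{(r)}\|_{\rm TV}\le6^r(r!)^{3/2},\qquad a^{(N)}=(2N)^N\nu_0 .$$

Define the compactly supported signed measure
$$\nu=(2N)^{-N}q(-\partial_\mu,-2\nabla_s)\,\big(a\otimes b^{\otimes m}\big).$$
Integration by parts shows that the normal density integrates to zero against $\nu$ at every value of the data. Terms with $r\ge1$ vanish when $s$ is integrated out. Hence the $\mu$-marginal of $\nu$ is $\nu_0$, and $\nu$ is non-zero with total mass zero.

Using $\prod_i r_i!\le r!$ when $\sum_i r_i=r$, and then $r!\le(N/2)^r$, we obtain
$$\|\nu\|_{\rm TV}\le\sum_{r=0}^{N/2}(2N)^{-2r}\frac{(N/2)^r}{r!}m^{2r}12^r(r!)^{3/2}\le\sum_{r=0}^{N/2}\big(2m^22^{-m/2}\big)^r .$$
The right side is finite for each $m$ and tends to one as $m\to\infty$, so it is bounded over $m$. Take $\eta=2/\|\nu\|_{\rm TV}$, and let $\Pi_0$ and $\Pi_1$ be $\eta$ times the positive and negative parts of $\nu$. ∎

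**Proof of Theorem 2.**

***Moments of order $d<N$.*** We construct statistics $Y_{js}=Y_{js}^*+\xi_{js}$, where $Y^*_{j1},\dots,Y^*_{jm}$ are independent and symmetric about $\psi_j-\bar\psi$. The estimator is $\hat\theta_d=J^{-1}\sum_jH_d(Y_j)$. Its infeasible version $\theta_d^*=J^{-1}\sum_jH_d(Y_j^*)$ is unbiased by Lemma 1. Because $H_d$ is a homogeneous polynomial,
$$|H_d(Y_j)-H_d(Y_j^*)|\le K\|\xi_j\|\big(\|Y_j^*\|+\|\xi_j\|\big)^{d-1}.\tag{3}$$
By the Khintchine and Minkowski inequalities, any linear form $w'\varepsilon$ has $L^{2d}$ norm at most $K\|w\|$.

In Example 1, take $Y_{js}=y_{js}-J^{-1}\sum_\ell y_{\ell1}$ and $Y_{js}^*=y_{js}-\bar\psi$. Then $\mathbb V[\theta^*_d]\le K/J$, and $\xi_{js}$ has $L^{2d}$ norm at most $KJ^{-1/2}$. The claim follows from (3) and Hölder's inequality.

In Example 2, let $r$ be the largest integer with $\Delta^{2(\kappa+2)r+1}\le\sqrt J$, so that $r$ is of order $\log J$. For large $J$, apply Lemma A.1 to each firm $j$. For each $\ell\in O_s$, extend $\Gamma_s$ to $\ell$ by a walk of length at most $2r$ inside $O_s$. The signed sum of wage changes along the whole walk is unbiased for $\psi_j-\psi_\ell$. Let $U_{js}$ be the average of these sums over $\ell\in O_s$. The variables $U_{j1},\dots,U_{jm}$ use disjoint sets of movers.

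Let $\hat\psi$ be the least squares estimator, normalized to have mean zero, and set
$$Y_{js}=U_{js}+\frac1{|O_s|}\sum_{\ell\in O_s}\hat\psi_\ell,\qquad Y_{js}^*=U_{js}+\frac1{|O_s|}\sum_{\ell\in O_s}(\psi_\ell-\bar\psi).$$
The $Y_{js}^*$ have the required independence and symmetry, and their $L^{2d}$ norms are at most $Kr$. The vectors $Y_j^*$ and $Y_{j'}^*$ are independent when $j$ and $j'$ are more than $2(\kappa+2)r$ apart. By the choice of $r$, this gives $\mathbb V[\theta_d^*]\le Kr^{2d}J^{-1/2}$.

Let $\mathcal L$ be the combinatorial Laplacian of the network. Cheeger's inequality bounds its smallest non-zero eigenvalue below by $h^2/(2\Delta)$ (see Hoory et al., 2006). We have $\xi_{js}=w'\varepsilon$ with
$$\|w\|^2=\frac{\mathbf 1_{O_s}'\mathcal L^{\dagger}\mathbf 1_{O_s}}{|O_s|^2}\le\frac{2\Delta}{h^2}\gamma^{-r}.$$
Now (3) and Hölder's inequality give $\mathbb E|\hat\theta_d-\theta_d|\le Kr^d(J^{-1/4}+\gamma^{-r/2})$. This proves part 1.

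***Upper bound in part 3.*** From a countable weakly dense family of distributions on $[-2,2]$, choose $\hat G$ to minimize $\max_{d<N}|\int x^d\,d\hat G-\hat\theta_d|$ to within $1/J$. By part 1, the first $N-1$ moments of $\hat G-G_J$ tend to zero in mean, uniformly over $\mathcal P$.

By Jackson's theorem (Cheney, 1966, Chapter 4), every 1-Lipschitz function on $[-2,2]$ is within $\pi/N$ of a polynomial of degree less than $N$. For functions vanishing at zero, these polynomials are uniformly bounded and so have bounded coefficients. The dual formula for $W_1$ then gives
$$W_1(\hat G,G_J)\le\frac{2\pi}N+K\max_{d<N}\Big|\int x^d\,d(\hat G-G_J)\Big| .$$

***Lower bounds.*** Choose $\lceil p'J\rceil$ units that have exactly $m$ observations each and share none. In Example 2 a greedy choice achieves this, since each such firm has at most $m$ neighbors. Set all other effects to zero, and give all other observations $\mathcal N(0,3/2)$ errors.

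The distributions $\Pi_0$ and $\Pi_1$ give $\mu$ the same mean $\bar\mu$. Under prior $i\in\{0,1\}$, draw the effect and the $m$ normal error variances of each chosen unit independently from
$$\tfrac12\Pi_i+\tfrac12\delta_{(-\bar\mu,\ \frac32\mathbf 1_m)} .$$
Up to known signs, the observations of a chosen unit are $\mathcal N(\psi_j\mathbf 1_m,\operatorname{diag}(s))$. By Lemma A.2, the data have the same distribution under the two priors, both of which are supported on $\mathcal P_{\rm nor}$.

By the law of large numbers, $\bar\psi\to0$ and $W_1(G_J,G^i)\to0$ in probability under prior $i$, where $G^0-G^1=\frac12p'\eta\,\nu_0$.

For $d\ge N$, the two limits of $\theta_d$ therefore differ. Take $\delta$ less than a quarter of the gap. An estimator cannot be within $2\delta$ of both limits, and its distribution is the same under both priors. This proves part 2.

Finally, there is a 1-Lipschitz function equal to $(-1)^j/(2N)$ at each point $j/N$. Hence $W_1(G^0,G^1)\ge p'\eta/(4N)$. The triangle inequality gives $\liminf\mathcal R_J\ge p'\eta/(8N)$. ∎

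### A.4 Inference on Quadratic Forms

Row $i$ of $I-P_1$, written as a vector $w$, satisfies $Mw=w$ and $w_i=1$. The Cauchy–Schwarz inequality then gives $M_{ii}\ge(1+\|P_1\|^2)^{-1}$, so $e_i$ and $\hat\theta$ exist under Assumption 2.

Each of $e_i,u_i,v_i$ is a linear form in $\varepsilon$ with coefficient one on $\varepsilon_i$. The forms $u_i$ and $v_i$ share no other error. We use repeatedly the following fact: if no error enters all four of a set of linear forms, the mean of their product is the sum over the three pairings of the products of covariances.

**Proof of Lemma 2.** At least one of $P_{\ell i,1}$ and $P_{\ell i,2}$ is zero. Say $P_{\ell i,2}=0$, and write $a=P_{\ell i,1}$ and $\tilde u=u_\ell+ae_i/2$. The coefficients of $e_i$, $\tilde u$, and $v_\ell$ on $\varepsilon_i$ are $1$, $-a/2$, and $0$. Zero third moments give $\mathbb E[e_i\tilde uv_\ell]=0$, so
$$\mathbb E[y_ie_i\tilde uv_\ell]=\mathbb E[\varepsilon_ie_i\tilde uv_\ell]=\sigma_i^2\,\mathbb E[\tilde uv_\ell]-\frac a2\sigma_i^2\,\mathbb E[e_iv_\ell]=\sigma_i^2\,\mathbb E[u_\ell v_\ell]=\sigma_i^2\sigma_\ell^2 .\qquad∎$$

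**Lemma A.3.** *Let $F=\sum_g\omega_g\prod_{r=1}^4z_{gr}$, where $z_{gr}=b_{gr}+w_{gr}'\varepsilon$. Suppose $|b_{gr}|$, $\|w_{gr}\|$, and $\mathbb E[\varepsilon_i^8]$ are bounded by a constant. Then*
$$\mathbb V[F]\le K\Lambda\sum_g|\omega_g|,\qquad\text{where }\Lambda=\max_r\Big\|\sum_g|\omega_g|\,w_{gr}w_{gr}'\Big\| .$$

**Proof.** For a polynomial $\phi(x)=\sum_{j=0}^4\phi_jx^j$, we have $\mathbb V[\phi(\varepsilon_i)]\le K\sum_{j\ge1}\phi_j^2$. The numbers $\mathbb E[\phi^{(j)}(\varepsilon_i)]/j!$, $j=1,\dots,4$, are obtained from $\phi_1,\dots,\phi_4$ by a unit triangular matrix with bounded entries. Hence $\mathbb V[\phi(\varepsilon_i)]\le K\sum_{j\ge1}\mathbb E[\phi^{(j)}(\varepsilon_i)^2]$.

Applying this conditionally in the Efron–Stein inequality gives
$$\mathbb V[F]\le K\sum_{\emptyset\ne S\subset\{1,\dots,4\}}\mathbb E\sum_i\Big(\sum_g\omega_gZ_{gS}\prod_{r\in S}w_{gr,i}\Big)^2,\qquad Z_{gS}=\prod_{r\notin S}z_{gr}.$$
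If $S=\{r\}$, the sum over $i$ equals $\|\sum_g\omega_gZ_{gS}w_{gr}\|^2$, which is at most $\Lambda\sum_g|\omega_g|Z_{gS}^2$. If $|S|\ge2$, fix $r\in S$. By Cauchy–Schwarz, the sum over $i$ is at most
$$\sum_i\Big(\sum_g|\omega_g|w_{gr,i}^2\Big)\Big(\sum_g|\omega_g|Z_{gS}^2\prod_{r'\in S\setminus\{r\}}w_{gr',i}^2\Big)\le K\Lambda\sum_g|\omega_g|Z_{gS}^2 .$$
Finally, $\mathbb E[Z_{gS}^2]\le K$ by the Hölder and Rosenthal inequalities. ∎

**Proof of Theorem 3.** Write $c=CX\beta$.

***Bias.*** Because $C_{gg}=0$, no error enters all of $(C\varepsilon)_g$, $u_g$, and $v_g$. Hence
$$\mathbb E[(Cy)_g^2u_gv_g]=c_g^2\sigma_g^2+\sigma_g^2\sum_\ell C_{g\ell}^2\sigma_\ell^2+2\sum_{i\ne\ell}C_{gi}C_{g\ell}P_{gi,1}P_{g\ell,2}\sigma_i^2\sigma_\ell^2 .$$
As in KSS, the first term of $\hat V$ therefore has mean $V+2\sum_{i\ne\ell}\tilde C_{i\ell}\sigma_i^2\sigma_\ell^2$. Lemma 2 gives part 1.

***Variability of the first term.*** Let $\rho_i^2=c_i^2+\sum_\ell C_{i\ell}^2$, so that $\sum_i\rho_i^2\le KV$. Terms with $\rho_i=0$ vanish. For the others, apply Lemma A.3 with weights $\rho_i^2$ and factors $(Cy)_i/\rho_i$ (twice), $u_i$, and $v_i$. Then
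$$\Lambda\le K\big(\|C\|^2+\max_i\rho_i^2\big)\le K\big(\|C\|^2+\|c\|_\infty^2\big).$$
The variance of the first term thus satisfies the bound in part 2.

***Variability of the second term.*** Let $\tau_i=\sum_\ell|\tilde C_{i\ell}|$, and let $C_{g\cdot}$ be row $g$ of $C$. Cauchy–Schwarz over $\ell$ gives
$$\tau_i\le\|C_{i\cdot}\|^2+K\sum_g\|C_{g\cdot}\|\,|C_{gi}|\big(|P_{gi,1}|+|P_{gi,2}|\big).$$
A second application, over $g$, gives $\max_i\tau_i\le K\|C\|^2$. Summing the display over $i$ and applying the inequality over $i$ instead gives $\sum_i\tau_i\le K\operatorname{trace}(C^2)\le KV$.

Now apply Lemma A.3 to the sum over pairs $(i,\ell)$, with weights $\tilde C_{i\ell}$ and the four factors in (1). Each coefficient vector is a bounded combination of rows $i$ and $\ell$ of the matrices $I$, $\operatorname{diag}(M_{ii})^{-1}M$, $I-P_1$, and $I-P_2$. These matrices have bounded operator norms and $\tilde C$ is symmetric, so $\Lambda\le K\max_i\tau_i$. The variance of the second term is therefore at most $K\|C\|^2V$. This proves part 2.

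***Limit distribution.*** We have $c=BX\beta-\frac12MDX\beta$ and $\|C\|\le K\|B\|$. Also $(I-M)C(I-M)=B$, so $\operatorname{trace}(B^2)\le\operatorname{trace}(C^2)\le KV$. The bound in part 2 is therefore $o(V^2)$, and $\hat V/V\xrightarrow{p}1$.

Theorem 2 of KSS states that $(\hat\theta-\theta)/V^{1/2}\xrightarrow{d}\mathcal N(0,1)$ under the two conditions in part 3, provided $\mathbb E[\varepsilon_i^4]$, $\sigma_i^{-2}$, $|x_i'\beta|$, and $M_{ii}^{-1}$ are bounded. These bounds hold here, and Slutsky's theorem completes the proof. ∎

**Proof of Theorem 4.**

***Part 1.*** Suppose the network survives the removal of any two movers. By Menger's theorem, the endpoints of each mover are joined by two edge-disjoint paths that avoid that mover. These paths define $P_1$ and $P_2$, and part 1 of Theorem 3 applies.

Otherwise, some cut has at most two movers. Let $v$ be the indicator of the side that excludes the normalized firm. Then $m(v)\le2$ and $v'Av>0$, so $\theta^2$ has degree four along $v$. By Theorem 1, $\theta^2$ is not estimable. But if $\check V$ were unbiased for $V$, then $\hat\theta^2-\check V$ would be unbiased for $\theta^2$.

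***Part 2.*** Here $\hat\theta=J^{-1}\sum_jQ_j$, where $Q_j$ is the average of $y_{jt}y_{jt'}$ over $t\ne t'$. Thus
$$JV=\frac1J\sum_j\big(\mathbb E[Q_j^2]-\psi_j^4\big).$$

For groups of two, draw the parameters of each group independently from $\Pi_0$ or from $\Pi_1$, with $m=2$ in Lemma A.2.

For groups of three, let the outcomes be Bernoulli with mean $\psi_j=1/4+S_j/8$. Draw the $S_j$ independently from the Binomial$(4,1/2)$ distribution, conditioned to be even under one prior and odd under the other. The two distributions of $\psi_j$ share exactly their first three moments.

In each case the two priors generate the same distribution of the data, and hence the same probability limit of $J^{-1}\sum_j\mathbb E[Q_j^2]$. Their fourth moments of $\psi_j$ differ. So $JV$ converges to different positive limits under the two priors, and no estimator can be ratio consistent under both. ∎
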